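# A Short Completeness Proof for the Refinement of Reduced Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng [10] introduced a refinement operator $\rho_{\mathrm r}$ and proved that it leads from a reduced first order sentence to every reduced sentence that it properly subsumes. In this article we give a shorter proof of their theorem. It consists of one induction, with one case for each rule of the operator, and a lemma on the effect of reduction. It needs no theorem about chains of atoms and no finiteness of the search space. The chain it produces respects every bound on their complexity measure newsize that holds for its two end points, and it consists of Horn sentences if both end points are Horn.

## 1 Introduction

Shapiro's Model Inference System [8] replaces a refuted hypothesis by weaker ones, which are supplied by a refinement operator. Since equivalent hypotheses are redundant, it is natural to keep only the reduced sentence of each equivalence class. Van der Laag and Nienhuys-Cheng [10] showed that Shapiro's operator for this search space misses some sentences. They defined a replacement, $\rho_{\mathrm r}$, and their main result (Theorem 13 of [10]) is that $\rho_{\mathrm r}$ is *complete*: if $p$ and $q$ are reduced and $p$ properly subsumes $q$, then a chain of refinements leads from $p$ to $q$.

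Their proof searches for the first proper refinement on the way to $q$, and then starts again from that refinement. The search is different for substitutions and for added literals, and a counting argument is needed to show that the repetition stops.

In this article we postpone all reduction to the end. We move from $p$ to $q$ by elementary steps, carrying along a substitution that maps the current sentence into $q$. A single number, read off from this substitution, drops at every step. Afterwards we reduce the sentences that were visited and delete repetitions, and what remains is a $\rho_{\mathrm r}$-chain. The elementary steps are due to Laird [2], and the way they take a substitution apart goes back to Reynolds [7].

Section 2 recalls subsumption and reduction. Section 3 contains the proof, first without and then with a bound on the size of sentences. In Sect. 4 we compare it with earlier proofs and give the sources of its ideas.

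## 2 Subsumption and Reduction

We work in a first order language $\mathcal L$ with infinitely many variables. Constants count as function symbols with no arguments. A literal is written $\pm P(t_1,\dots,t_n)$, and $\pm P$ is called its *signed predicate*. A *sentence* $s$ is a finite set of literals, $|s|$ is its number of literals, and $\mathrm{var}(s)$ is its set of variables. A *Horn* sentence has at most one positive literal.

For a term or literal $E$, let $\|E\|$ be the number of occurrences of variables, function symbols and predicate symbols in $E$. A literal is *most general with respect to* $s$ if its arguments are distinct variables outside $\mathrm{var}(s)$.

**Definition 1.** [6] We say that $p$ *subsumes* $q$, and write $p\succeq q$, if $p\theta\subseteq q$ for some substitution $\theta$. If also $q\succeq p$, the sentences are *equivalent*, $p\sim q$. If not, $p$ *properly subsumes* $q$, $p\succ q$. A sentence is *reduced* if it is not equivalent to any of its proper subsets.

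We use one result from the literature, which also underlies the definitions in [10].

**Fact** (Plotkin [6]). *Two equivalent reduced sentences are variants, that is, they differ only by a renaming of variables.*

As usual, variants are identified. Let $\mathrm{red}(s)$ be a smallest subset of $s$ that is equivalent to $s$. It is reduced, so by the Fact it depends only on the equivalence class of $s$.

## 3 Completeness of the Refinement Operator $\rho_{\mathrm r}$

### 3.1 Chains of Reduced Sentences

**Definition 2.** [10] For reduced sentences $p$ and $q$, we have $q\in\rho_{\mathrm r}(p)$ in each of the following cases, and in no other.

- $\rho_{\mathrm r}^1$: $p\succ q$, and $q'=p'\{x/y\}$ for some $p'\sim p$, $q'\sim q$ and $x,y\in\mathrm{var}(p')$.
- $\rho_{\mathrm r}^2$: $p\succ q$, and $q'=p'\{x/f(y_1,\dots,y_n)\}$ for some $p'\sim p$, $q'\sim q$, $x\in\mathrm{var}(p')$ and distinct variables $y_1,\dots,y_n\notin\mathrm{var}(p')$.
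- $\rho_{\mathrm r}^3$: $q=p\cup\{L\}$, where $L$ is most general with respect to $p$ and the signed predicate of $L$ does not occur in $p$.

We call $p'$ and $q'$ the *witnesses* of the refinement. A *$\rho_{\mathrm r}$-chain* from $p$ to $q$ is a finite sequence $p=p_0,\dots,p_l=q$ with $p_i\in\rho_{\mathrm r}(p_{i-1})$ for $1\le i\le l$.

**Theorem 3.** *Whenever $p\succ q$ for reduced sentences $p$ and $q$, some $\rho_{\mathrm r}$-chain leads from $p$ to $q$.*

The proof uses the same three operations with the conditions on reduction and properness left out.

**Definition 4.** An *elementary step* $s\to s'$ is one of the following:

1. $s'=s\{x/y\}$, where $x$ and $y$ are distinct variables of $s$;
2. $s'=s\{x/f(y_1,\dots,y_n)\}$, where $x\in\mathrm{var}(s)$ and the $y_i$ are distinct variables outside $\mathrm{var}(s)$;
3. $s'=s\cup\{L\}$, where $L$ is most general with respect to $s$.

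**Lemma 5.** *If $s\theta\subseteq q$, then finitely many elementary steps lead from $s$ to a variant of $q$. They can be chosen so that the result of each step of type 3 is mapped one-to-one into $q$ by some substitution.*

*Proof.* We use induction on the *weight*

$$w(s,\theta)=\sum_{x\in\mathrm{var}(s)}\|x\theta\|\;+\sum_{M\in q-s\theta}\|M\| .$$

Unless $s$ is a variant of $q$, we find a step $s\to s'$ and a substitution $\theta'$ with $s'\theta'\subseteq q$ and $w(s',\theta')<w(s,\theta)$. In Cases 2 and 3, $y_1,\dots,y_n$ are distinct variables outside $\mathrm{var}(s)$, and $\theta'$ agrees with $\theta$ on $\mathrm{var}(s)$ and sends each $y_i$ to $t_i$.

*Case 1: $x\theta=y\theta$ for distinct $x,y\in\mathrm{var}(s)$.* Take $s'=s\{x/y\}$ and $\theta'=\theta$. Then $s'\theta'=s\theta$, and the summand $\|x\theta\|$ disappears.

*Case 2: $x\theta=f(t_1,\dots,t_n)$ for some $x\in\mathrm{var}(s)$, where $n\geq 0$.* Take $s'=s\{x/f(y_1,\dots,y_n)\}$. Then $s'\theta'=s\theta$, and the summand $\|x\theta\|$ is replaced by $\sum_i\|t_i\|=\|x\theta\|-1$.

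*Case 3: neither of the above.* Now $\theta$ sends the variables of $s$ to distinct variables, so $s$ is a variant of $s\theta$. If $s\theta=q$, we are done. Otherwise choose $M=\pm P(t_1,\dots,t_n)$ in $q-s\theta$, and take $s'=s\cup\{\pm P(y_1,\dots,y_n)\}$ with the same sign. Then $\theta'$ maps $s'$ one-to-one onto $s\theta\cup\{M\}\subseteq q$, and the summand $\|M\|$ is replaced by $\sum_i\|t_i\|=\|M\|-1$. □

**Lemma 6.** *If $s\to s'$, then $\mathrm{red}(s')=\mathrm{red}(s)$ or $\mathrm{red}(s')\in\rho_{\mathrm r}(\mathrm{red}(s))$. Where witnesses are required, $s$ and $s'$ can be used.*

*Proof.* Clearly $s\succeq s'$. If $s\sim s'$, the first alternative holds, so assume $s\succ s'$. For steps of type 1 and 2, the second alternative is then the definition of $\rho_{\mathrm r}^1$ and $\rho_{\mathrm r}^2$.

Let $s'=s\cup\{L\}$, and put $r=\mathrm{red}(s)\subseteq s$. The signed predicate of $L$ does not occur in $s$, for otherwise a substitution on the variables of $L$ would map $s'$ into $s$. Hence $\rho_{\mathrm r}^3$ applies, provided that $r\cup\{L\}$ is equivalent to $s'$ and reduced.

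It is equivalent to $s'$ because it is a subset of $s'$, and a substitution that maps $s$ into $r$ can be taken to fix the variables of $L$. To see that it is reduced, let $\sigma$ map it into a subset $u$ of itself. Substitutions preserve signed predicates, so $L\sigma=L\in u$ and $r\sigma\subseteq u-\{L\}\subseteq r$. As $r$ is reduced, $u-\{L\}=r$, and so $u=r\cup\{L\}$. □

*Proof of Theorem 3.* Lemma 5 gives steps $p=s_0\to\cdots\to s_N$, where $s_N$ is a variant of $q$. The sequence $\mathrm{red}(s_0),\dots,\mathrm{red}(s_N)$ runs from $p$ to $q$. By Lemma 6 it becomes a $\rho_{\mathrm r}$-chain when consecutive repetitions are deleted. □

*Example 1.* In [10] it is shown that Shapiro's operator cannot get from $p=\{P(x),\neg Q(x,a)\}$ to $q=p\cup\{\neg Q(y,z),\neg Q(z,y)\}$. Starting from the identity substitution, Lemma 5 gives the following steps.

| $i$ | $s_i$ | $\theta$ | weight | $\mathrm{red}(s_i)$ |
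|---|---|---|---|---|
| 0 | $p$ | identity | 7 | $p$ |
| 1 | $p\cup\{\neg Q(y,z)\}$ | identity | 6 | $p$ |
| 2 | $p\cup\{\neg Q(y,z),\neg Q(u,v)\}$ | $\{u/z,v/y\}$ | 5 | $p$ |
| 3 | $p\cup\{\neg Q(y,z),\neg Q(z,v)\}$ | $\{v/y\}$ | 4 | $s_3$ |
| 4 | $q$ | identity | 3 | $q$ |

The resulting chain is $p,s_3,q$. The weight also drops in the first two steps, although they stay within one equivalence class.

### 3.2 Bounding the Complexity

To make $\rho_{\mathrm r}$ computable, Sect. 4.2 of [10] imposes a size bound on all sentences involved, including the witnesses. The chain just constructed already obeys this bound.

**Definition 7.** [7, 10] For a literal $L$, $\mathrm{rsize}(L)$ is $\|L\|$ minus the number of distinct variables in $L$. We write $\mathrm{newsize}(s)\le(k,m)$ if $|s|\le m$ and $\mathrm{rsize}(L)\le k$ for all $L\in s$.

**Theorem 8.** *Let $p\succ q$ be reduced sentences of newsize $\le(k,m)$. Then there is a $\rho_{\mathrm r}$-chain from $p$ to $q$ whose members and witnesses all have newsize $\le(k,m)$. If $p$ and $q$ are Horn, they can all be taken to be Horn as well.*

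*Proof.* In the proof of Theorem 3, every member and every witness is a subset of some $s_i$. It therefore suffices to consider the $s_i$.

Steps of type 1 and 2 increase neither the number of literals nor the number of positive literals. After a step of type 3, these numbers are at most those of $q$, by Lemma 5. This gives $|s_i|\le m$ and the statement about Horn sentences.

No step lowers the rsize of a literal. Type 1 preserves $\|L\|$ and introduces no additional distinct variable. Type 2, if $x$ occurs in $L$, raises $\|L\|$ by at least $n$ and changes the number of distinct variables by $n-1$. Type 3 leaves the old literals alone. Every literal of $s_i$ eventually becomes a literal of $s_N$, which is a variant of $q$, so its rsize is at most $k$. □

**Corollary 9.** *Suppose that $\mathcal L$ has finitely many predicate and function symbols, and restrict $\rho_{\mathrm r}$ to sentences and witnesses of newsize $\le(k,m)$. Then each set $\rho_{\mathrm r}(p)$ is finite and computable, its members are properly subsumed by $p$, and $\rho_{\mathrm r}$ is complete for the reduced sentences of newsize $\le(k,m)$.*

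*Proof.* Completeness is Theorem 8. Properness is part of $\rho_{\mathrm r}^1$ and $\rho_{\mathrm r}^2$, and it holds for $\rho_{\mathrm r}^3$ because no instance of $L$ lies in $p$.

A literal of rsize $\le k$ has at most $k$ occurrences of predicate and function symbols. So, up to renaming, there are finitely many sentences within the bound, and they can be listed. Subsumption is decided by trying to match along each map from the literals of one sentence to those of the other. Hence the conditions of Definition 2 can be tested by finite search. □

## 4 Comparison with Earlier Proofs

The proof in [10] has the following parts.

- Lemma 14 finds a first proper refinement when the target is an instance. It relies on the construction in Reynolds' Theorem 4 on chains of atoms [7].
- Lemma 15 finds one when the target is a superset. It chooses a maximal set of literals that can be added without leaving the equivalence class, and then calls on Lemma 11 or Lemma 14.
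- The general case is split into these two, and the search is repeated from each new sentence.
- Lemma 18 stops the repetition. It uses newsize and the finiteness of the bounded search space, so these are needed even for the theorem without bounds.

Our Lemma 6 corresponds to Lemma 11 of [10] and the unproved remark that follows it. Everything else in this list, including the appeal to Reynolds, is replaced by the three cases of Lemma 5. The saving comes from keeping $\theta$ and the unreduced sentence from one step to the next. Progress is then measured directly, and we never have to locate the step that leaves an equivalence class. The complexity measure plays no part in Theorem 3.

The ingredients have earlier sources. Definition 4 is Laird's operator [2], read on sets of literals. Its completeness, which is the first assertion of Lemma 5, is known; see [9] and [5, Chap. 17]. The decomposition of a substitution in Cases 1 and 2 is Reynolds' idea [7]. Induction on the size of the substitution still to be applied is familiar from completeness proofs for unification, such as Huet's [1]. Making an operator proper by skipping steps between equivalent hypotheses is used by Lehmann and Hitzler [3] for description logics.

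What we add is a single weight that covers substitution and the addition of literals together, and the direct passage from the resulting steps to a bounded $\rho_{\mathrm r}$-chain. Refinement under subsumption is developed further in [4, 5, 11]. As far as we know, these accounts keep the separate treatment of instances and supersets, but our line-by-line comparison is with [10] only.

## 5 Conclusions

The completeness of $\rho_{\mathrm r}$ follows from two observations. Elementary steps lead from a sentence to any sentence it subsumes, and reduction turns each such step into a repetition or a refinement. The same steps give completeness within a newsize bound and for Horn sentences. They also bound the length of the chain: if $p\theta\subseteq q$, then at most $w(p,\theta)$ refinements are needed.
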